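# AN ELEMENTARY PROOF OF LOWER BOUND CONVERGENCE IN CONTACT STRUCTURAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stiffness optimization of a discrete structure in unilateral contact, where the stiffness matrix is linear in the design and elements may vanish. Patriksson and Petersson proved that a Lagrangean lower bound tends to the saddle value under three conditions: the iterates approach the solution set, the multipliers converge to the contact force of the limiting designs, and the design–multiplier pairs eventually lie in a product of two polyhedra on which the bound is finite. Their proof rests on the Gale–Klee–Rockafellar theorem.

We prove the result by comparing the current design with a scaled optimal one and minimizing a single quadratic function. Polyhedrality is not needed; it suffices that the set of designs in the product is closed. The concrete sufficient conditions of Patriksson and Petersson follow from the same estimate.

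**Key words.** structural optimization, unilateral contact, Lagrangean lower bound, finite termination, subgradient method

## 1. Introduction.

In topology optimization, material may be removed completely from parts of a structure. The stiffness matrix can then become singular, and an arbitrarily small error in the contact forces can make the potential energy unbounded from below. Lower bounds computed from convergent iterates therefore need not converge to the optimal value.

Patriksson and Petersson [9] address this difficulty in order to obtain a finite termination criterion for the subgradient method of [11]. Their main new result, [9, Thm. 3.7], gives convergence of the lower bound when the designs and multipliers approach optimal pairs within a polyhedral set $S_1\times S_2$ on which the force equilibrium equation is solvable. The proof first derives finiteness of the bound from a recession cone criterion [12, Thm. 27.3]. It then invokes the theorem of Gale, Klee and Rockafellar ([5]; see also [12, Thm. 10.2]), by which a finite convex function on a polyhedron is upper semi-continuous relative to it. That theorem carries the difficulty, and we know of no later proof that avoids it.

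In this paper we replace both steps by one explicit inequality, (17) below. It uses only that the element matrices are positive semidefinite and that a convex quadratic function is minimized where its gradient vanishes. The result is Theorem 3.2, whose proof needs no lemma. It contains [9, Thm. 3.7], with the limit multiplier understood to belong to the limiting designs. This meaning is implicit in [9], and Remark 3.5 shows that it is necessary for the conclusion.

The scaling device has precedents. If nonnegative vectors converge, then they eventually dominate any fixed fraction of their limit; this property underlies the extension of order-preserving homogeneous maps by Burbanks, Nussbaum and Sparrow [2]. A comparison of designs with a fixed constant appears in [9, Le. 3.5], where it is used only to compare null spaces. For fixed loads, the continuity of compliance at vanishing bar volumes is studied in [1, 3]. Our contribution is to observe that the product form of $S_1\times S_2$ puts the *varying* loads in the range of one *fixed* matrix, after which scaling finishes the proof.

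To keep the paper self-contained, we also prove the convergence theorem for the algorithm under bounded subgradients, which [9, Thm. 3.2] quotes from [11]. That proof combines known arguments, and the main theorem does not depend on it.

## 2. Problem Statements.

### 2.1. The Equilibrium Problem.

We use the model and notation of [9]. Let $K_1,\dots,K_m$ be symmetric positive semidefinite $n\times n$ matrices, let $f\in\Re^n$ and $g\in\Re^r$, and let $C$ be an $r\times n$ matrix with $CC^T=I$. For a design $h\ge0$, the stiffness matrix, the potential energy and the admissible displacements are

$$K(h)=\sum_{i=1}^m h_iK_i,\qquad \Pi(u,h)=\tfrac12u^TK(h)u-f^Tu,\qquad \mathcal U=\{u\in\Re^n\mid Cu\le g\}.\tag{1}$$

By the Karush–Kuhn–Tucker theorem, $u\in\mathcal U$ minimizes $\Pi(\cdot,h)$ over $\mathcal U$ if and only if some $\lambda$ satisfies

$$K(h)u+C^T\lambda=f,\qquad \lambda\ge0,\qquad \lambda^T(Cu-g)=0.\tag{2}$$

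This multiplier equals $C[f-K(h)u]$, and we call it the *contact force* at $(u,h)$. Multiplying the first equation of (2) by $u^T$ and using the last one gives

$$\Pi(u,h)=-\tfrac12u^TK(h)u-g^T\lambda.\tag{3}$$

We write $\mathcal N(A)$ for the null space of a matrix $A$ and $A^+$ for its Moore–Penrose inverse. If $A$ is symmetric, then its range is $\mathcal N(A)^\perp$, and $AA^+p=p$ for every $p$ in this range.

### 2.2. The Design Optimization Problem.

Given $V>0$ and bounds $0\le\underline h\le\overline h$, the designs range over the compact convex set

$$\mathcal H=\{h\in\Re^m\mid 1^Th=V,\ \underline h\le h\le\overline h\}.$$

It is assumed that $K(h)$ is positive definite for some $h\in\mathcal H$. The problem is to find a saddle point of $\Pi$ on $\mathcal U\times\mathcal H$. Put

$$\psi(u)=\max_{h\in\mathcal H}\Pi(u,h),\qquad \varphi(h)=\inf_{u\in\mathcal U}\Pi(u,h).$$

Saddle points exist (see [10] and [9, Sec. 2.2]). They form the set $\mathcal U^*\times\mathcal H^*$, where $\mathcal U^*$ consists of the minimizers of the continuous function $\psi$ over $\mathcal U$, and $\mathcal H^*$ of the maximizers of $\varphi$ over $\mathcal H$. Both optimal values equal the saddle value $\Pi^*$.

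The lower bound to be studied is

$$\underline\varphi(h,\lambda)=\inf_{u\in\Re^n}\left\{\Pi(u,h)+\lambda^T(Cu-g)\right\}.\tag{4}$$

For $\lambda\ge0$ the added term is nonpositive on $\mathcal U$, so

$$\underline\varphi(h,\lambda)\le\varphi(h)\le\Pi^*\le\psi(u),\qquad (u,h,\lambda)\in\mathcal U\times\mathcal H\times\Re^r_+.\tag{5}$$

## 3. Convergence and finite termination.

### 3.1. The subgradient algorithm and its design sequence.

The method of [9, 11] starts from $u^1\in\mathcal U$. At step $k$ it selects a maximizer $h^k$ of $\Pi(u^k,\cdot)$ over $\mathcal H$ and sets

$$\xi^k=K(h^k)u^k-f,\qquad u^{k+1}=P_{\mathcal U}(u^k-\alpha_k\xi^k),\qquad \alpha_k=\frac1{a+bk},\tag{6}$$

where $a\ge0$, $b>0$, and $P_{\mathcal U}$ is the Euclidean projection. Its designs are the averages

$$h(k)=\frac1k\sum_{s=1}^kh^s.\tag{7}$$

Let $d_{\mathcal H^*}$ denote the distance to $\mathcal H^*$. The next result is [11, Thm. 4.3]. The first half of the proof is the classical one (e.g., [4]). The second is the summation by parts familiar from primal recovery [6, 7, 13] and regret analysis [14].

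THEOREM 3.1. (Convergence of the iterates) *If the sequence $\{\xi^k\}$ in (6) is bounded, then $\{u^k\}\to u^*\in\mathcal U^*$, and the averages (7) satisfy $\{d_{\mathcal H^*}(h(k))\}\to0$.*

*Proof.* Let $\|\xi^k\|\le M$. The projection is nonexpansive, and $\xi^k$ is the gradient at $u^k$ of the convex function $\Pi(\cdot,h^k)$. Hence, for $u\in\mathcal U$,

$$2\alpha_k\left[\psi(u^k)-\Pi(u,h^k)\right]\le\|u^k-u\|^2-\|u^{k+1}-u\|^2+M^2\alpha_k^2.\tag{8}$$

For $u\in\mathcal U^*$ the bracket is at least $\psi(u^k)-\Pi^*\ge0$. Then $\|u^k-u\|^2+M^2\sum_{s\ge k}\alpha_s^2$ is nonincreasing, so $\|u^k-u\|$ converges, and summing (8) gives $\sum_k\alpha_k[\psi(u^k)-\Pi^*]<\infty$. Since $\sum_k\alpha_k=\infty$, the bounded sequence $\{u^k\}$ has an accumulation point $u^*\in\mathcal U^*$. The limit of $\|u^k-u^*\|$ must then be zero.

Now fix any $u\in\mathcal U$, and put $e_k=\|u^k-u\|^2-\|u^*-u\|^2$, which tends to zero. Divide (8) by $\alpha_k$ and average. Since $\psi(u^k)\ge\Pi^*$ and $\Pi$ is affine in $h$,

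$$2\left[\Pi^*-\Pi(u,h(k))\right]\le\frac{ae_1-(a+bk)e_{k+1}}k+\frac1k\sum_{s=1}^k\left(be_s+M^2\alpha_s\right)\to0.$$

Every accumulation point $h^*$ of $\{h(k)\}$ thus satisfies $\Pi(u,h^*)\ge\Pi^*$ for all $u\in\mathcal U$, that is, $h^*\in\mathcal H^*$. The compactness of $\mathcal H$ completes the proof. □

### 3.2. The termination criterion.

The computation is stopped once $\psi(u^k)-\underline\varphi(h(k),\lambda^k)$ is below a given positive tolerance, where $\lambda^k$ is an estimate of the contact force. From here on the sequences may come from any method.

#### 3.2.1. Assumptions.

As in [9, Eq. (23)], we assume that

$$\mathcal U\supset\{u^k\}\to u^*\in\mathcal U^*,\quad \{h(k)\}\subset\mathcal H,\quad \{d_{\mathcal H^*}(h(k))\}\to0,\quad \{\lambda^k\}\subset\Re^r_+.\tag{9}$$

The set $\mathcal H^*$ is closed, so it contains all accumulation points of $\{h(k)\}$. In [9, Eq. (25)] the multipliers are required to converge to an optimal multiplier vector. Written out, this is

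$$\{\lambda^k\}\to\lambda^*,\ \text{the contact force at }(u^*,h^*)\text{ for each accumulation point }h^*\text{ of }\{h(k)\}.\tag{10}$$

The reference to $h^*$ matters only if there are several optimal designs; see Remark 3.5. For the rule proposed in [9],

$$\lambda^k=\max\{0,\,C[f-K(h(k))u^k]\}\qquad\text{(component-wise)},\tag{11}$$

condition (10) holds whenever $\{\lambda^k\}$ converges, as is seen by taking limits along convergent subsequences of $\{h(k)\}$.

Two mechanical assumptions from [9] are used only in Corollary 3.4(iii). Let $\nu_i^T$ be row $i$ of $C$, and let $J(i)$ index the elements attached to contact node $i$, so that $K_j\nu_i=0$ for $j\notin J(i)$. The assumptions are that, for $i=1,\dots,r$,

$$f^T\nu_i=0,\tag{12}$$

$$u\in\mathcal N(K(h^*)),\ \nu_i^Tu\ne0\quad\Longrightarrow\quad h_j^*=0,\ \ j\in J(i).\tag{13}$$

#### 3.2.2. Propositions.

We come to the main result. The case of polyhedral $S_1$ and $S_2$ is [9, Thm. 3.7].

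THEOREM 3.2. (Convergence of the lower bound) *Let (9) and (10) hold. Let $S_1\subset\mathcal H$ be closed and $S_2\subset\Re^r_+$ be arbitrary, with $(h(k),\lambda^k)\in S_1\times S_2$ for all large $k$. If*

$$f-C^T\lambda\in\mathcal N(K(h))^\perp,\qquad\forall(h,\lambda)\in S_1\times S_2,\tag{14}$$

*then*

$$\{\underline\varphi(h(k),\lambda^k)\}\to\Pi^*.\tag{15}$$

*More generally, (9) and (10) imply (15) whenever each accumulation point $h^*$ of $\{h(k)\}$ satisfies*

$$f-C^T\lambda^k\in\mathcal N(K(h^*))^\perp\qquad\text{for all large }k.\tag{16}$$

*Proof.* The closed set $S_1$ contains every accumulation point of $\{h(k)\}$, so (14) implies (16). Since $\mathcal H$ is compact, it suffices to prove (15) along any subsequence on which $h(k)$ converges, say to $h^*$. Put

$$A=K(h^*),\qquad p^k=f-C^T\lambda^k,\qquad \theta_k=\min_{i:\,h_i^*>0}\frac{h_i(k)}{h_i^*}.$$

Then $\theta_k\to1$ and $h(k)\ge\theta_kh^*$. As each $K_i$ is positive semidefinite, $u^TK(h(k))u\ge\theta_ku^TAu$ for all $u$.

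For large $k$ we have $\theta_k>0$ and, by (16), $AA^+p^k=p^k$. The convex function $\frac12\theta_ku^TAu-(p^k)^Tu$ then has zero gradient, and hence its minimum, at $u=A^+p^k/\theta_k$. By (4) and (5),

$$\Pi^*\ \ge\ \underline\varphi(h(k),\lambda^k)\ \ge\ -\frac{(p^k)^TA^+p^k}{2\theta_k}-g^T\lambda^k.\tag{17}$$

By (10) and (2), $p^k\to Au^*$. The right-hand side therefore tends to $-\frac12(u^*)^TAu^*-g^T\lambda^*$, which equals $\Pi^*$ by (3). □

The other results on bounds in [9], namely Theorem 3.6 and Corollary 3.8 there, now follow without the construction of any sets $S_1$ and $S_2$.

COROLLARY 3.3. (Bounds and termination) *Under (9), $\{\psi(u^k)\}\to\Pi^*$ and $\{\varphi(h(k))\}\to\Pi^*$. Under the assumptions of Theorem 3.2, the termination test is met after finitely many iterations for every positive tolerance.*

*Proof.* The first limit holds because $\psi$ is continuous. For the second, consider any subsequence with $h(k)\to h^*$, and let $\lambda^*$ be the contact force at $(u^*,h^*)$. The constant multipliers $\lambda^*$ satisfy (16), since $f-C^T\lambda^*=K(h^*)u^*$. Theorem 3.2 and (5) give $\varphi(h(k))\to\Pi^*$ along this subsequence, which suffices by compactness. The last statement follows from the first limit and (15). □

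COROLLARY 3.4. *Let (9) and (10) hold. Then (15) holds in each of the following cases:*

(i) *$\underline h_i>0$ for all $i$;*

(ii) *$r=0$;*

(iii) *$\{h(k)\}\to h^*$, conditions (12) and (13) hold, and there is a $\delta>0$ such that, for all large $k$, each component of $\lambda^k$ is zero or at least $\delta$.*

*Proof.* We verify (16).

(i) Since all $h_i^*$ are positive, $\mathcal N(K(h^*))=\bigcap_i\mathcal N(K_i)$. This space is $\{0\}$, because some $K(h)$ is positive definite.

(ii) Here $f=K(h^*)u^*$ by (2).

(iii) Take $k$ so large that the condition on $\lambda^k$ holds and $\|\lambda^k-\lambda^*\|<\delta$. Then $\lambda_i^*=0$ forces $\lambda_i^k=0$. For $u\in\mathcal N(K(h^*))$, (2) gives

$$(f-C^T\lambda^k)^Tu=\sum_{i=1}^r(\lambda_i^*-\lambda_i^k)\,\nu_i^Tu.$$

We argue as in [9]. If $\nu_i^Tu\ne0$, then $K(h^*)\nu_i=0$ by (13), so $\lambda_i^*=\nu_i^T[f-K(h^*)u^*]=0$ by (12), and $\lambda_i^k=0$ as well. Every term of the sum is thus zero. □

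REMARK 3.5. Nothing is lost by stating the multiplier assumption as (10), because (10) is necessary for the conclusion. Suppose that (9) and (15) hold and that $\{\lambda^k\}$ converges to some vector $\lambda^*$. Let $h^*$ be an accumulation point of $\{h(k)\}$. Taking limits in (4) for fixed $u$ gives

$$\Pi(u,h^*)+(\lambda^*)^T(Cu-g)\ge\Pi^*,\qquad u\in\Re^n.$$

At $u=u^*$ the left-hand side is $\Pi^*+(\lambda^*)^T(Cu^*-g)\le\Pi^*$. Hence $(\lambda^*)^T(Cu^*-g)=0$, and the gradient of the left-hand side vanishes at $u^*$. These are the conditions (2), so (10) holds. □

REMARK 3.6. The right-hand side of (17) is a smooth function of $(\theta_k,\lambda^k)$ near $(1,\lambda^*)$. If the assumptions of Theorem 3.2 hold and $\{h(k)\}\to h^*$, we therefore also obtain

$$0\le\Pi^*-\underline\varphi(h(k),\lambda^k)=O\left(\|h(k)-h^*\|+\|\lambda^k-\lambda^*\|\right).\qquad\square$$

## 4. Examples.

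Two small examples show the roles of the assumptions. In both, $n=m=2$, $K(h)=\operatorname{diag}(h_1,h_2)$, $\mathcal H=\{h\ge0\mid h_1+h_2=1\}$, and $u^k=u^*$ for all $k$.

### 4.1. A Vanishing Element.

Let $f=(1,0)^T$, $C=(0,1)$ and $g=0$. Then $u^*=h^*=(1,0)^T$ is a saddle point, with $\lambda^*=0$ and $\Pi^*=-1/2$. Put $\varepsilon_k=1/(k+1)$, $h(k)=(1-\varepsilon_k^2,\varepsilon_k^2)^T$ and $\lambda^k=\varepsilon_k$. Both (9) and (10) hold, but

$$\underline\varphi(h(k),\lambda^k)=-\frac1{2(1-\varepsilon_k^2)}-\frac12\to-1.$$

Finiteness of the bound along the iterates is thus not enough. (For other discontinuities caused by singular stiffness matrices, see [8].) The product set in (14) supplies finiteness at the mixed pairs $(h^*,\lambda^k)$, and this is all that our proof takes from it.

### 4.2. Several Optimal Designs.

Let $f=(2,2)^T$, $C=I$ and $g=(1,1)^T$. Every design has the equilibrium $u^*=(1,1)^T$ and is optimal, with $\Pi^*=-7/2$ and contact force $(2-h_1,2-h_2)^T$.

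Take $h(k)=(1/2,1/2)^T$ and $\lambda^k=(1,2)^T$ for all $k$. This multiplier is the contact force of the optimal design $(1,0)^T$, and (14) holds with singleton sets. Nevertheless, $\underline\varphi(h(k),\lambda^k)=-4$. The optimal multiplier in [9, Thm. 3.7] must therefore be understood as in (10), and not as the contact force of an unrelated optimal design.
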